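# Approximation thresholds for revenue efficiency with interval prices under constant and variable returns to scale

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the lower bound of the revenue efficiency of a decision making unit with $m$ inputs and $s$ outputs whose prices lie in intervals. The known exact formula requires $2^s$ linear programs. We give a randomized polynomial-time method which, for $m\ge s^{4/7}$, approximates the bound within $\min\{m^{1/2},s^{1/3}\}$, up to logarithmic factors. A hierarchy of further guarantees covers smaller $m$. Under the randomized Exponential Time Hypothesis, no polynomial-time method improves on $\min\{m^{1/2},s^{1/3}\}$ by a fixed power. The hard instances have quasi-polynomially many units. The lower bound holds already for constant returns to scale, where the technology has only packing constraints, and there it persists under multiplicative perturbations of the data. It also gives the optimal exponent for a bipartite densest subgraph problem with partition constraints.

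**Keywords** Interval data · Fractional linear programming · Revenue efficiency · Returns to scale · Hardness of approximation

**Mathematics Subject Classification** 90C32 · 90C31 · 90B50 · 68Q17

## 1 Introduction

We are concerned with the fractional program

$$RE_o(p):=\frac{p^Ty_o}{h(p)},\qquad h(p):=\max\{p^TY\lambda:\ \lambda\in\Lambda\},\tag{1}$$

which defines the revenue efficiency of a unit $o$ at output prices $p$. The columns of $X\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{s\times n}$ are the inputs and outputs of $n$ units, and $x_o,y_o$ are the columns of unit $o$. Under *constant returns to scale* (CRS; Charnes et al. 1978),

$$\Lambda=\{\lambda\ge0:\ X\lambda\le x_o\}.$$

Under *variable returns to scale* (VRS; Banker et al. 1984), the constraint $e^T\lambda=1$ is added. The prices are known only to lie in intervals, and the same price vector occurs in the numerator and in the denominator. We ask how accurately the smallest value of (1) can be computed in polynomial time.

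**State-of-the-art** Bounds on economic efficiency under incomplete price information were studied by Kuosmanen and Post (2001), Camanho and Dyson (2005) and Fang and Li (2013). Mostafaee and Hladík (2020) obtained the largest value of (1) from one linear program and the smallest from $2^s$ linear programs. They asked for an effective approximation of such lower bounds. In interval linear programming the same quantity is called the worst achievement rate (Inuiguchi and Sakawa 1997), and related exact problems are intractable (Averbakh and Lebedev 2005; Hladík 2012).

The problem is a form of norm maximization over a polytope; see Brieden et al. (2001) for oracle bounds and Brieden (2002) for constant-factor hardness. The CRS case is much more special, since all its constraints are of packing type. The scalar product of two vectors from packing polytopes can be maximized within polylogarithmic factors (El Housni et al. 2021). We show that inserting the nonnegative matrix $Y$ between the two vectors raises the threshold to a power of $s$.

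The closest combinatorial problem is the densest subgraph problem. For graphs with $v$ vertices it has approximation ratios about $v^{1/3}$ (Feige et al. 2001) and $v^{1/4+\varepsilon}$ (Bhaskara et al. 2010). Under the Exponential Time Hypothesis, Manurangsi (2017) excluded the ratio $v^{1/(\log\log v)^C}$. Dinur and Manurangsi (2018) proved nearly optimal hardness for binary constraint satisfaction in terms of the number of variables, with large alphabets. For (1), the number of variables and the alphabet size on one side both enter $s$, so they have to be optimized together.

Several tools below are adapted from earlier work. The lower bound uses the PCP theorem of Dinur (2007), the container argument of Kleitman and Winston (1982), and random sparsification in the spirit of Zuckerman (1996). An auxiliary random graph was used to create a gap by Lin (2018). The algorithm intersects neighbourhoods as in Bhaskara et al. (2010). It also reads dual multipliers as probability densities, following Yannakakis (1991) and Chan et al. (2016). Short lists of test directions for norm maximization appear in Hopkins and Tiegel (2026).

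**Notation** We write $e$ for the all-ones vector, $[s]=\{1,\dots,s\}$, $1_S$ for the indicator vector of $S$, and $y(S)=\sum_{i\in S}y_i$. The symbol $\log$ denotes the binary logarithm, and $L:=\log(m+n+s)$.

**The problem formulation** Let $\boldsymbol p=[\underline p,\overline p]$ be an interval vector. All data are rational, and we assume:

(A1) $X,Y\ge0$, and $X$ has no zero column.

(A2) $0\le\underline p\le\overline p$ and $\underline p^Ty_o>0$.

The quantity of interest is

$$\underline{RE}_o:=\min_{p\in\boldsymbol p}RE_o(p)\in(0,1].\tag{2}$$

An *$\alpha$-approximation* returns, with probability at least $2/3$, a number $z$ with $z/\alpha\le\underline{RE}_o\le z$.

Our lower bounds assume the randomized Exponential Time Hypothesis (rETH). By the sparsification lemma (Impagliazzo et al. 2001), it implies that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulae with $\nu$ clauses in time $2^{o(\nu)}$.

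**Content** Section 2 shows, under rETH, that the ratio $g^{1-\varepsilon}$ is unattainable with $g^2$ inputs, $g^3$ outputs and prices in $[1,g]$. Section 3 attains the ratio

$$O\big(L^4\max\{m^{(r-1)/r},\ s^{r/(r^2+r+1)}\}\big)$$

for every fixed integer $r\ge1$. Both results hold for CRS and for VRS. Section 4 shows that the exponents agree when $m\ge s^{4/7}$ and treats interval input–output data. For fewer inputs a gap remains.

## 2 Lower bound under constant returns to scale

We use the following form of the PCP theorem of Dinur (2007); see also Manurangsi (2017). There are constants $\gamma>0$, $\Delta$, $c_0$ and a polynomial-time map that takes a 3-CNF formula with $\nu$ clauses to a 3-CNF formula $\Phi$ with $M\le\nu(\log\nu)^{c_0}$ clauses. Each variable occurs in at most $\Delta$ clauses of $\Phi$. If the given formula is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\gamma M$ clauses of $\Phi$. Taking disjoint copies, we may assume $M\ge\nu$.

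Fix an integer $a\ge7$ and put

$$Q=\lceil(\log\nu)^{c_0+1}\rceil,\quad t=\lceil\nu^{1/10}\rceil,\quad G=Q^t,\quad g=G^a,$$

$$b=Qt^2,\quad \ell=Q^at^2,\quad w=\lceil M/(b\ell)\rceil,\quad c=4a+1.$$

In this section $\nu\to\infty$. Thus $b$ and $\ell$ are $\nu^{1/5+o(1)}$, while $w=\nu^{3/5+o(1)}$ and $\log g=\nu^{1/10+o(1)}$. The number $G$ eventually exceeds $2^{(\log\nu)^C}$ for every constant $C$, but it is only the $a$-th root of $g$. All our losses will be bounded by fixed powers of $G$.

**A locally sparse graph** Let $c_1=\lceil\ln(4/\gamma)\rceil$ and $\varphi=c_1/b$. Form *blocks* $B_1,\dots,B_\ell$ by putting each clause into each block independently with probability $\varphi$. A *vertex* of block $i$ consists of the index $i$, an assignment to the variables of $B_i$ that satisfies $B_i$, and a *tag* from $[2^{\ell w}]$. Let $V$ be the set of all vertices.

Every pair of vertices from different blocks is *linked* independently with probability $2^{-w}$. Two vertices are *adjacent* if they are linked and their assignments agree on common variables. The links make small subgraphs sparse, while the tags preserve the clique given by a satisfying assignment.

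**Proposition 1** *There is an integer $D=O(\ell)$ such that the following hold with probability $1-o(1)$.*

(i) *$|V|\le2^{O(M/b)}$.*

(ii) *If $\Phi$ is satisfiable, some clique contains a vertex of every block.*

(iii) *Every set of at most $g^2t^2$ vertices can be ordered so that each vertex has fewer than $D$ later neighbours.*

(iv) *Let $\Phi$ be unsatisfiable, and let $W$ be any set of at most $D$ vertices. There are at most $G$ sets, each consisting of fewer than $b$ blocks, such that the blocks of any clique in $W$ lie in one of these sets.*

*Proof* We first record three properties of the blocks.

- Every block has at most $2\varphi M$ clauses.
- Any $b$ blocks together miss at most $\gamma M/2$ clauses.
- For $i\ne i'$, at most $12\Delta\varphi^2M$ clauses of $B_{i'}$ share a variable with a clause of $B_i$.

The first follows from the Chernoff bound. For the second, a clause is missed with probability $(1-\varphi)^b\le\gamma/4$, so the property fails with probability at most $2^\ell\exp(-\gamma M/12)$. For the third, condition on $B_i$. At most $6\Delta\varphi M$ clauses share a variable with it, and the Chernoff bound applies because $\varphi^2M=\nu^{3/5+o(1)}$. Fix blocks with all three properties.

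(i) Since $\varphi M\le c_1\ell w$, we have

$$|V|\le\ell\,2^{6\varphi M}2^{\ell w}\le2^{c_2\ell w},\qquad c_2:=6c_1+2.$$

Moreover, $\ell w\le2M/b$.

(ii) Restrict a satisfying assignment to the blocks and choose the tags one block at a time. Each of the $2^{\ell w}$ candidates is linked to all earlier choices with probability at least $2^{-(\ell-1)w}$, independently of the other candidates. The procedure fails with probability at most $\ell\exp(-2^w)$.

(iii) Put $E=4c_2\ell$ and $D=2E$. Let $1\le v\le g^2t^2$, so that $v\le2^{w/2}$. The probability that some $v$ vertices span at least $Ev$ links is at most

$$|V|^v\binom{v^2}{Ev}2^{-wEv}\le|V|^v\Big(\frac{3v}{E2^w}\Big)^{Ev}\le\big(2^{c_2\ell w}2^{-wE/2}\big)^v=2^{-c_2\ell wv}.$$

The sum over $v$ is $o(1)$. Hence every nonempty set of this size contains a vertex with fewer than $D$ neighbours in the set. Removing such vertices one by one gives the order.

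(iv) Take one vertex from each of $b$ distinct blocks. Give every variable the value it has in the first of these vertices that contains it, and set the remaining variables arbitrarily. At least $\gamma M/2$ violated clauses belong to the chosen blocks.

If such a clause belongs to $B_{i'}$, then the vertex of block $i'$ disagrees with another chosen vertex on a variable of that clause. By the third property, there are at least $\gamma/(24\Delta\varphi^2)$ ordered pairs of disagreeing vertices. So some chosen vertex is nonadjacent to at least $c_3b$ others, where $c_3=\gamma/(24\Delta c_1^2)$.

Now let $K\subseteq W$ be a clique and start with $W'=W$. While $W'$ meets at least $b$ blocks, take the first vertex $v\in W'$, in a fixed order, that is nonadjacent to at least $c_3b$ other vertices of $W'$. If $v\in K$, record $v$ and delete those vertices. Otherwise delete $v$.

The final set $W'$ contains $K$ and meets fewer than $b$ blocks. It is determined by the set of recorded vertices, which has at most $D/(c_3b)=O(Q^{a-1})$ elements. The number of possible final sets is therefore at most $(D+1)^{O(Q^{a-1})}\le G$. □

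**Points and windows** Divide the blocks into $t$ groups of size $tQ^a$. A random *point* consists of one uniformly chosen block from each group. A random *window* consists of a uniformly chosen set of $t$ blocks from each group. Sample $g^2$ points and $g^2$ windows independently.

A random window contains a given point with probability $Q^{-at}=1/g$. For a set $Z$ of windows and a set $J$ of points, let $I(Z,J)$ count the pairs in $Z\times J$ in which the window contains the point.

**Proposition 2** *The following hold with probability $1-o(1)$.*

(i) *Every point lies in at least $g/2$ and at most $2g$ windows.*

(ii) *Every set of fewer than $b$ blocks contains at most $2gG$ points.*

(iii) *For all $Z$ and all $J$ with $|J|\le2gG^2$,*

$$I(Z,J)\le4cG^4|Z|+4c|J|\ln g.\tag{3}$$

*Proof* (i) The number of windows containing a point is binomial with mean $g$, so the Chernoff bound applies.

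(ii) By the inequality of arithmetic and geometric means, a fixed set of fewer than $b$ blocks contains a random point with probability at most $(b/\ell)^t=G/g$. The claim fails with probability at most $2^\ell\exp(-gG/3)$.

(iii) Two points share more than $t/(ac)$ blocks with probability at most $2^t\,t^{-t/(ac)}\le2^{-t}g^{-4}$. Fix points for which this never happens. Any $c$ of them then cover at least $ct(1-1/a)$ blocks. A random window contains all these blocks with probability at most

$$Q^{-a\cdot ct(1-1/a)}=(G/g)^c.$$

Let $1\le|J|\le g/G^2$. A random window contains at least $c$ points of $J$ with probability at most $G^{-c}$. A union bound over $J$ and over sets of $|J|$ windows gives total probability at most

$$\sum_{j\ge1}(g^4G^{-c})^j=\sum_{j\ge1}G^{-j}=o(1).$$

We may thus assume that

$$\text{if }|J|\le g/G^2,\text{ then at most }|J|\text{ windows contain }c\text{ or more points of }J.\tag{4}$$

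For such a set $J$ and an integer $x\ge2c$, let $n_x$ be the number of windows containing at least $x$ of its points. Keep each point of $J$ independently with probability $2c/x$. By Chebyshev's inequality, each of these $n_x$ windows retains at least $c$ points with probability at least $1/2$. Applying (4) to the retained set and taking expectations gives $n_x\le4c|J|/x$. Therefore

$$I(Z,J)\le2c|Z|+\sum_{2c<x\le|J|}n_x\le2c|Z|+4c|J|\ln g.$$

A set of at most $2gG^2$ points splits into at most $2G^4$ sets of size at most $g/G^2$. Summing over them proves (3). □

**Outputs** A *label* of a window or of a point is a clique with exactly one vertex in each of its blocks and no other vertices. For every point $j$ and every label $\beta$ of $j$, choose $H(j,\beta)\in[g]$ independently and uniformly. The outputs are the pairs $(j,u)$, where $j$ is a point and $u\in[g]$. Thus $s=g^3$.

A label $\sigma$ of a window $z$ defines a vector $y^{z,\sigma}\in\{0,1\}^s$. For each point $j$ contained in $z$, this vector has a one in position $(j,H(j,\sigma|_j))$. Its other entries are zero.

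A *selection* $\pi$ chooses at most one label for each window. Let $y^\pi$ be the sum of the corresponding vectors. By Proposition 2(i),

$$e^Ty^\pi\le2s.\tag{5}$$

**Proposition 3** *The following hold with probability $1-o(1)$.*

(i) *If $\Phi$ is satisfiable, there are a selection $\pi$ labelling every window and a set $R$ of $g^2$ outputs with $y^\pi(R)\ge g^3/2$.*

(ii) *If $\Phi$ is unsatisfiable, then $y^\pi(R)\le G^5g^2$ for every selection $\pi$ and every set $R$ of at most $g^2$ outputs.*

*Proof* Condition on the conclusions of Propositions 1 and 2.

(i) Restrict the clique of Proposition 1(ii) to each window. All windows containing a point $j$ then produce the same output at $j$. Let $R$ consist of these outputs and use Proposition 2(i).

(ii) The number of labels of a window is at most

$$|V|^{t^2}\le2^{O(M/Q)}=2^{O(\nu/\log\nu)}.\tag{6}$$

Hence there are at most $2^{3\nu g^2}$ pairs $(\pi,R)$.

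Fix one such pair. Call $(j,\beta)$ a *class* if $\beta$ is the restriction to $j$ of a label chosen by $\pi$. Call the class *priced* if $(j,H(j,\beta))\in R$. Each point has at most $2g$ classes. So the number of priced classes is a sum of independent indicators with mean at most $2|R|\le2g^2$. It exceeds $4\nu g^2$ with probability at most $2^{-4\nu g^2}$. We may therefore assume that every pair $(\pi,R)$ has at most $4\nu g^2$ priced classes.

Now take any $(\pi,R)$. The chosen labels use at most $g^2t^2$ vertices. Order these vertices as in Proposition 1(iii). For a used vertex $v$, define:

- $Z(v)$, the set of windows whose chosen label contains $v$;
- $J(v)$, the set of points $j$ having a priced class $(j,\beta)$ in which $v$ is the earliest vertex of $\beta$.

Then

$$\sum_v|Z(v)|\le g^2t^2,\qquad\sum_v|J(v)|\le4\nu g^2.$$

A clique of used vertices with earliest vertex $v$ lies in the set formed by $v$ and its later neighbours. This set has at most $D$ elements. Propositions 1(iv) and 2(ii) thus give $|J(v)|\le G\cdot2gG$, so (3) applies to $J(v)$.

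The number $y^\pi(R)$ counts the pairs $(z,j)$ for which the label of $z$ restricts to a priced class at $j$. If $v$ is the earliest vertex of that class, then $z\in Z(v)$ and $j\in J(v)$. Consequently,

$$y^\pi(R)\le\sum_vI(Z(v),J(v))\le4cG^4g^2t^2+16c\nu g^2\ln g\le G^5g^2.\qquad\square$$

**Theorem 1** *Assume rETH and let $0<\varepsilon<1$. No bounded-error randomized polynomial-time algorithm distinguishes*

$$\underline{RE}_o=1\qquad\text{from}\qquad\underline{RE}_o\le g^{-(1-\varepsilon)}$$

*on instances with $m=g^2$ inputs, $s=g^3$ outputs, $n\le2^{(\log s)^{10}}$ units and all price intervals equal to $[1,g]$, where the integer $g$ is part of the input. This holds under CRS and under VRS.*

*Proof* Take $a\ge\max\{7,6/\varepsilon\}$ and introduce one input for each window. For each window $z$ and each of its labels $\sigma$, create a unit with input vector $m1_{\{z\}}$ and output vector $my^{z,\sigma}$. The evaluated unit has

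$$x_o=e,\qquad y_o=\tau e,\qquad\tau:=G^5+2.$$

Suppose first that $\Phi$ is satisfiable, and take $\pi,R$ from Proposition 3(i). Giving weight $1/m$ to each selected unit is feasible under both CRS and VRS, and it produces $y^\pi$. Let the price be $g$ on $R$ and $1$ elsewhere. Then $p^Ty^\pi\ge g^4/2$ and $p^Ty_o\le2\tau g^3$, so

$$\underline{RE}_o\le4\tau/g\le G^6/g\le g^{-(1-\varepsilon)}.$$

Suppose now that $\Phi$ is unsatisfiable. Splitting an arbitrary set $R$ into parts of size at most $g^2$ gives $y^\pi(R)\le G^5(|R|+g^2)$. For the vertex $p=e+(g-1)1_R$ of the price box, (5) yields

$$p^Ty^\pi\le2s+(g-1)G^5(|R|+g^2)\le\tau\big(s+(g-1)|R|\big)=p^Ty_o.$$

By linearity, $p^Ty^\pi\le p^Ty_o$ for all $p\in\boldsymbol p$.

The input constraints read

$$\lambda_o+m\sum_\sigma\lambda_{z,\sigma}\le1\quad\text{for every window }z.$$

If $\lambda_o=1$, then $Y\lambda=y_o$. Otherwise choose label $\sigma$ for window $z$ with probability $m\lambda_{z,\sigma}/(1-\lambda_o)$, and no label with the remaining probability. Then

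$$Y\lambda=\lambda_oy_o+(1-\lambda_o)\,\mathbb E\,y^\pi.$$

Hence $h(p)=p^Ty_o$ throughout the box, under both CRS and VRS, and $\underline{RE}_o=1$.

By (6), the instance is constructed in time $2^{o(\nu)}$. We abort if a block has more than $2\varphi M$ clauses, which happens with probability $o(1)$. Finally, $n\le2^\nu$ and $\log s\ge\nu^{1/10}$. A polynomial-time distinguishing algorithm would contradict rETH. □

The theorem also measures what can be gained by respecting the dependency in (1). Suppose $\overline p\le\kappa\underline p$. Treating the two occurrences of $p$ as independent gives the bound $\underline p^Ty_o/h(\overline p)$. It costs one linear program and is within a factor $\kappa$ of (2). Under rETH, no polynomial-time method guarantees the factor $\kappa^{1-\varepsilon}$ for all $\kappa$.

## 3 Approximation under constant and variable returns to scale

We first reduce (2) to a problem with a cardinality constraint,

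$$\max\{h(1_S):\ S\subseteq[s],\ |S|\le k\}.\tag{7}$$

**Proposition 4** *Suppose that a set with value within a factor $\alpha$ of (7) can be found for every $k$ and every nonnegative output matrix with at most $s$ rows. Then polynomially many calls and linear programs give a vertex $p$ of $\boldsymbol p$ with*

$$RE_o(p)\le\big(1+\alpha(1+\log s)\big)\,\underline{RE}_o.$$

*Proof* Put $\delta=\overline p-\underline p$, $\widetilde Y=\operatorname{diag}(\delta)Y$ and $\omega_i=\delta_i(y_o)_i$. Let $p_S$ be the vertex with upper prices on $S$ and lower prices elsewhere. Then $p_S^Ty_o=\underline p^Ty_o+\omega(S)$.

For all $j,k\in[s]$, approximate (7) for the rows $\{i:\omega_i\le\omega_j\}$ of $\widetilde Y$. Among $\underline p$ and the vertices belonging to the resulting sets, return the one with least efficiency. Denote the reciprocal of that efficiency by $A$.

For fixed $\lambda$, the ratio $p^TY\lambda/p^Ty_o$ is maximized at a vertex of the box. So let $(p_S,\lambda^*)$ attain $1/\underline{RE}_o$. Order $S$ by nonincreasing $\omega_i$, and let $S_l$ contain the elements whose rank lies in $[2^l,2^{l+1})$. There are at most $1+\log s$ nonempty sets $S_l$.

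Consider the call in which $j$ has rank $2^l$ and $k=2^l$. The set $S_l$ is feasible for this call. The returned set $S'$ satisfies $\omega(S')\le2^l\omega_j\le\omega(S)$. It follows that

$$(\widetilde Y\lambda^*)(S_l)\le\alpha\,h(p_{S'})\le\alpha A\,p_S^Ty_o.$$

Also $\underline p^TY\lambda^*\le A\,p_S^Ty_o$. Adding these inequalities proves the claim. □

**The method** Fix an integer $r\ge1$; constants may depend on $r$. We describe one run with budget $k$. The method for (7) performs a run for every budget up to the given one and returns the best result.

To *test* a set $U$, split it into $\lceil|U|/k\rceil$ parts of size at most $k$ and evaluate $h$ at the indicator vector of each part. A *level set* of a vector $v$ in $U$ is a nonempty set $\{j\in U:v_j\ge\theta\}$. A run has three steps.

1. Test all singletons.
2. For each $d\in[s]$, let $c^d_z$ be the sum of the $d$ largest entries of column $z$ of $Y$. Find a vertex $\lambda$ of $\Lambda$ that maximizes $\sum_zc^d_z\lambda_z$. Test the union, over all $z$ with $\lambda_z>0$, of the positions of these $d$ entries.
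3. Build a tree of sets of depth $r$ with root $[s]$, and test every node. The children of a node $U$ are the level sets in $U$ of the columns of $Y$. If $|U|\ge3k$, the level sets of the vectors $u^i$ defined below are children as well.

The run returns the best part that it has evaluated.

To define $u^i$, put $N=m+n+1$ and $\xi=1/(100Ns^2)$. Let $\rho$ be the power of two in $(k/(2|U|),\,k/|U|]$. Draw $\lceil CsL/\xi^2\rceil$ independent sets $R\subseteq U$, each containing every element independently with probability $\rho$. Here $C$ is a large constant. Test all these sets, and write $\widehat{\mathbb E}$ for the average over the sample.

Let $T'$ be the largest sampled value $h(1_R)$. Let $\sigma_1(\lambda),\dots,\sigma_N(\lambda)$ be the entries of $\lambda$, the entries of $x_o-X\lambda$, and the constant $1$. Linear programming duality provides numbers $\mu_i(R)\ge0$ such that

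$$T'-(Y\lambda)(R)=\sum_{i=1}^N\mu_i(R)\,\sigma_i(\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{8}$$

For every $i$ with $\widehat{\mathbb E}\mu_i>0$, reweight the sample proportionally to $\mu_i$. Denote the resulting probability by $\mathbb P_i$, and set

$$u^i_j=1-\mathbb P_i(j\in R)/\rho\le1,\qquad j\in U.$$

Call a sample *good* if it satisfies two conditions:

- all its sets have size at most $2k$;
- for all $J\subseteq U$ and all $x$, the sample frequency of $|R\cap J|\le x$ is within $\xi$ of its probability.

The tree has $2^{O(L)}$ nodes. By the Chernoff and Hoeffding bounds, all samples are good with probability at least $2/3$, provided $k\ge C'L$ for a large constant $C'$.

**Setting for the analysis** We may assume that the optimum of (7) is positive. It is attained by $y^*=Y\lambda^*$ for some $\lambda^*\in\Lambda$. Let $y^*_{(j)}$ be the $j$-th largest entry of $y^*$. For some $k$ not exceeding the given budget, $k\,y^*_{(k)}$ is at least the optimum divided by $1+\ln s$.

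Consider the run with this $k$, and measure values in units in which $y^*_{(k)}=1$. There is then a set $S$ with $|S|=k$ and $y^*_j\ge1$ on $S$. Let $T$ be the value returned by the run. Step 1 gives $T\ge1$. We have to bound

$$\Gamma:=k/T.$$

Every tested set $U$ satisfies

$$h(1_U)\le T(1+|U|/k).\tag{9}$$

Call a node $U$ *large* if $|S\cap U|\ge4T$, and define its *density* by $\operatorname{den}U=|S\cap U|/|U|$. For a large node, (9) and $y^*(U)\ge|S\cap U|$ imply

$$|U|\ge3k,\qquad y^*(U)\le2|U|/\Gamma,\qquad\operatorname{den}U\le2/\Gamma.\tag{10}$$

The next two propositions produce children of higher density. Repeating either step will contradict (10) unless $\Gamma$ is small.

**Proposition 5** *Every large node $U$ of depth less than $r$ has a child $U'$ with*

$$|S\cap U'|\ge\frac{\Gamma}{4(m+1)}\,|S\cap U|,\qquad\operatorname{den}U'\ge\frac\Gamma4\operatorname{den}U.$$

*Proof* A vertex of $\Lambda$ has at most $m+1$ positive entries. Step 2 and (9) therefore give

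$$\sum_zc^d_z\lambda^*_z\le T\big(1+(m+1)d/k\big).$$

This holds for all integers $d\ge0$ if we set $c^0=0$ and $c^d=c^s$ for $d>s$. Write $S'=S\cap U$ and take $d=\lfloor\Gamma|S'|/(4(m+1))\rfloor$. The right-hand side is then at most $|S'|/2$.

Let $U_{z,\theta}=\{j\in U:\lambda_z^*Y_{jz}\ge\theta\}$ for $\theta>0$. Each nonempty set of this form is a child of $U$, and

$$\sum_z\int_0^\infty|S\cap U_{z,\theta}|\,d\theta\ge|S'|,\qquad\sum_z\int_0^\infty|U_{z,\theta}|\,d\theta=y^*(U).$$

The pairs $(z,\theta)$ with $|S\cap U_{z,\theta}|\le d$ contribute at most $\sum_zc^d_z\lambda^*_z\le|S'|/2$ to the first sum. Hence some pair satisfies $|S\cap U_{z,\theta}|\ge d+1$ and

$$\operatorname{den}U_{z,\theta}\ge\frac{|S'|}{2y^*(U)}.$$

Now apply (10). □

**Proposition 6** *There is a constant $C_1\ge1$ such that every large node $U$ of depth less than $r$ with a good sample has a child $U'$ with*

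$$|S\cap U'|\ge\frac{|S\cap U|}{C_1TL},\qquad\operatorname{den}U'\ge\frac{\Gamma}{C_1TL^2}\operatorname{den}U.$$

*Proof* Again write $S'=S\cap U$. Since $U$ is large, $T\le k/4$. By (9) and (10),

$$T'\le3T\le k,\qquad y^*(U)\le s/2,\qquad\rho\le1/3.$$

Put $w_i=\sigma_i(\lambda^*)\,\widehat{\mathbb E}\mu_i$. Averaging (8) gives $\sum_iw_i\le3T$. Multiplying (8) by $1-1_{j\in R}/\rho$ before averaging gives

$$\sum_{i:\,w_i>0}w_iu^i_j=\widehat{\mathbb E}\Big[\big(1-1_{j\in R}/\rho\big)\big(T'-y^*(R)\big)\Big].$$

With the exact first and second moments of $1_R$, and with $T'$ held fixed, the right-hand side would equal $(1-\rho)y^*_j$. In a good sample these moments have error at most $\xi$. The total error is thus at most

$$(\xi/\rho)\big(T'+2y^*(U)\big)\le4s^2\xi\le1/25.$$

The indices with $w_i<1/(8N)$ contribute at most $1/8$. Call the other indices *heavy*. For $j\in S'$ we obtain

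$$\sum_{i\text{ heavy}}w_iu^i_j\ge\frac23-\frac1{25}-\frac18\ge\frac12.$$

Put $\eta_0=1/(12T)$. Then $\sum_{i\text{ heavy}}w_i\max\{u^i_j-\eta_0,0\}\ge1/4$ on $S'$. So for some heavy $i$, the sets $J_\eta=\{j\in U:u^i_j\ge\eta\}$ satisfy

$$\int_{\eta_0}^1|S\cap J_\eta|\,d\eta\ge\frac{|S'|}{12T}.$$

Consequently there is $\eta\in[\eta_0,1]$ for which $J=J_\eta$ satisfies

$$|S\cap J|\ge\frac{|S'|}{12T\eta\ln(12T)}.\tag{11}$$

It remains to bound $|J|$. Under $\mathbb P_i$, the mean of $|R\cap J|$ is at most $(1-\eta)\rho|J|$. By Markov's inequality, the event

$$|R\cap J|\le(1-\eta/2)\rho|J|\tag{12}$$

has $\mathbb P_i$-probability at least $\eta/2\ge1/(6s)$. By (8), the density of $\mathbb P_i$ with respect to the uniform distribution on the sample is

$$\mu_i(R)\sigma_i(\lambda^*)/w_i\le8NT'\le8Ns.$$

Hence (12) has sample frequency at least $1/(48Ns^2)\ge2\xi$, and so it has probability at least $\xi$. By the Chernoff bound, this probability is at most $\exp(-\eta^2\rho|J|/8)$. Therefore

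$$|J|\le\frac{16\,|U|\ln(1/\xi)}{k\eta^2}.\tag{13}$$

Both $\ln(12T)$ and $\ln(1/\xi)$ are $O(L)$. Take $U'=J$. The first assertion follows from (11) and $\eta\le1$. The second follows by dividing (11) by (13) and using $\eta\ge1/(12T)$. □

**Theorem 2** *Fix an integer $r\ge1$. Under (A1) and (A2), for CRS and for VRS, a randomized polynomial-time algorithm finds a vertex $p$ of $\boldsymbol p$ such that, with probability at least $2/3$,*

$$RE_o(p)/\alpha\le\underline{RE}_o\le RE_o(p),\qquad\alpha=O\Big(L^4\max\big\{m^{(r-1)/r},\ s^{r/(r^2+r+1)}\big\}\Big).$$

*Proof* Proposition 4 and the choice of $k$ each lose a factor $O(L)$. So it suffices to bound $\Gamma$ by $O(L^2)$ times the displayed maximum. We may assume

$$\Gamma\ge C'L,\qquad\Gamma\ge4(m+1)^{(r-1)/r}.\tag{14}$$

Since $k\ge\Gamma$, the first inequality can hold only if $k\ge C'L$. We may thus also assume that all samples are good. The root is large and has density $k/s=\Gamma T/s$.

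(i) Suppose $T>\Gamma^{1/r}/(4C_1L)$. Apply Proposition 5 successively $r-1$ times. After $j\le r-1$ steps, the node contains at least

$$k\Big(\frac{\Gamma}{4(m+1)}\Big)^j\ge\frac{4k}{\Gamma}=4T$$

elements of $S$, by (14). So all these nodes are large. Applying (10) to the last one gives $(\Gamma T/s)(\Gamma/4)^{r-1}\le2/\Gamma$. Hence

$$\Gamma^{r+1+1/r}=O(sL).$$

(ii) Suppose $T\le\Gamma^{1/r}/(4C_1L)$. Apply Proposition 6 successively $r$ times. Since $(C_1TL)^j\le\Gamma/4$ for $j\le r$, all these nodes are large. Now (10) gives

$$\frac{\Gamma T}{s}\Big(\frac{\Gamma}{C_1TL^2}\Big)^r\le\frac2\Gamma.$$

Using $T^{r-1}\le\Gamma^{1-1/r}$, we get

$$\Gamma^{r+1+1/r}=O(sL^{2r}).$$

In both cases $\Gamma=O\big(L^2s^{r/(r^2+r+1)}\big)$. Repeating each call in Proposition 4 $O(L)$ times makes all calls succeed simultaneously with probability at least $2/3$. □

The computational costs are therefore

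- $2^s$ linear programs for the exact value of (2), by the vertex formula;
- $(m+n+s)^{O(r)}$ linear programs for the enclosure of Theorem 2.

## 4 Extension

We now compare the two bounds when the number of inputs is a power of the number of outputs.

**Theorem 3** *Fix a rational $\mu>0$, consider instances with $m=\lceil s^\mu\rceil$, and put $\theta=\min\{\mu/2,1/3\}$. The following hold for CRS and for VRS.*

(i) *Under rETH, there is no polynomial-time $s^{\theta-\varepsilon}L^C$-approximation of (2), for any constants $\varepsilon>0$ and $C$.*

(ii) *If $\mu\ge4/7$, there is a polynomial-time $O(s^\theta L^4)$-approximation.*

*Proof* (i) Add zero rows to the matrices of Theorem 1 so that $s=\max\{g^3,\lceil g^{2/\mu}\rceil\}$ and $m=\lceil s^\mu\rceil\ge g^2$. This leaves (2) unchanged. We have $s^\theta=O(g)$ and $L=g^{o(1)}$. The assumed approximation would thus contradict Theorem 1, applied with a smaller $\varepsilon$.

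(ii) Use Theorem 2 with $r=1$ if $\mu\ge2/3$, and with $r=2$ otherwise. In the second case $s^{2/7}\le m^{1/2}$. □

Table 1 lists the resulting exponents of $s$.

**Table 1** Approximation exponents for $m=\lceil s^\mu\rceil$

| Range of $\mu$ | Attained by Theorem 2 | Lower bound under rETH |
|---|---|---|
| $\mu\ge2/3$ | $1/3$ | $1/3$ |
| $4/7\le\mu\le2/3$ | $\mu/2$ | $\mu/2$ |
| $3/7\le\mu\le4/7$ | $2/7$ | $\mu/2$ |
| $9/26\le\mu\le3/7$ | $2\mu/3$ | $\mu/2$ |

Inputs and outputs are often uncertain too. One might hope that the problem becomes easier if the method may answer for any convenient realization of these data. Under CRS this freedom does not help.

**Proposition 7** *Assume CRS. If every entry of $X$ and $Y$ is multiplied by a number in $[1/\beta,\beta]$, then $\underline{RE}_o$ changes by a factor of at most $\beta^4$. Consequently, for $\beta=s^{o(1)}$, Theorem 3(i) also excludes methods that approximate (2) for a perturbed instance of their own choice.*

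*Proof* Let $X',Y'$ be the perturbed matrices. If $X\lambda\le x_o$, then $\lambda'=\lambda/\beta^2$ satisfies $X'\lambda'\le x_o'$. Moreover, $p^TY'\lambda'\ge\beta^{-3}p^TY\lambda$ and $p^Ty'_o\le\beta\,p^Ty_o$. Hence $RE'_o(p)\le\beta^4RE_o(p)$ for every $p\in\boldsymbol p$. The reverse estimate follows by symmetry. □

Finally, the results have a purely combinatorial form. Consider a bipartite graph with $s$ right vertices and $n$ left vertices, the latter partitioned into $m$ classes. The task is to choose at most one left vertex from each class and at most $k$ right vertices so as to span as many edges as possible.

**Theorem 4** *This problem can be approximated within $O(s^{1/3}L^3)$ in randomized polynomial time. Under rETH, it cannot be approximated within $s^{1/3-\varepsilon}L^C$ in randomized polynomial time, for any constants $\varepsilon>0$ and $C$, even when $n\le2^{(\log s)^{10}}$.*

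*Proof* The problem is (7) under CRS, with $Y$ the adjacency matrix, $X$ the incidence matrix of the partition, and $x_o=e$. The vertices of $\Lambda$ are integral. The analysis of (7) does not require $x_o$ to be a column of $X$, and for $r=1$ it gives the stated ratio. The lower bound is Proposition 3, with the labels of a window forming one class and $k=g^2$. □

## 5 Conclusion

Under rETH, we determined the optimal approximation exponent for the lower bound of revenue efficiency with interval prices whenever $m\ge s^{4/7}$. The threshold is $\min\{m^{1/2},s^{1/3}\}$ for both constant and variable returns to scale. The difficulty is already present when every competing unit consumes a single input. Under constant returns it also survives substantial relative errors in the data.

These results are asymptotic, and vertex enumeration remains preferable when there are only a few outputs. Two questions are left open. The first is the optimal exponent for $m<s^{4/7}$. The second is whether a better ratio is possible under constant returns when the number of units is polynomial in $s$.
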